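# A BANACH SPACE WITH ONLY TRIVIAL PROXIMINAL AND COPROXIMINAL SUBSPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In every Banach space the finite-dimensional subspaces and some hyperplanes are proximinal, and all lines are coproximinal. We show that there need be no other such subspaces. We give an explicit equivalent norm on real $c_0$, arbitrarily close to the usual one, for which every proximinal subspace has finite dimension or codimension at most one, and every proper coproximinal subspace has dimension at most one. The assertion on best approximation passes to all closed subspaces, and it holds for a dense set of norms on each separable real Banach space isomorphic to a polyhedral space. It fails for every norm on a separable space containing a boundedly complete basic sequence. In particular, for a compact metric space $K$, it holds for some equivalent norm on real $C(K)$ if and only if $K$ is countable.

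**KEYWORDS:** Proximinal subspace; coproximinal subspace; renorming; polyhedral space; Birkhoff orthogonality.

**AMS Subject Classification:** 41A50, 41A65, 46B03, 46B20.

## 1. INTRODUCTION AND PRELIMINARIES

The first problem about best approximation from a subspace is that of existence. The same is true of best coapproximation, which goes back to Franchetti and Furi [7]. Narang and Gupta [10] studied the two notions side by side, describing the metric projections, coprojections and quotients of subspaces assumed to be proximinal or coproximinal. This leads to the question of which such subspaces a Banach space must have.

Compactness supplies the finite-dimensional proximinal subspaces, and the Hahn–Banach theorem supplies proximinal hyperplanes. Singer [13, Problem 2.1] asked whether there is always a proximinal subspace of codimension two. Read [11] answered this by renorming $c_0$ so that no subspace of finite codimension $n\ge2$ is proximinal. Rmoutil [12] showed that the norm-attaining functionals on Read's space contain no plane. Kadets, López, Martín and Werner [8] extended both results to all spaces that contain $c_0$ and have a countable norming set. Martín [9] constructed spaces in which the largest finite codimension of a proximinal subspace is prescribed.

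These results leave open the subspaces of infinite dimension and infinite codimension, and Read's space does have proximinal subspaces of that kind (Example 2.6). As far as we know, no infinite-dimensional Banach space was known to have none. We prove that $c_0$ with the norm
$$\|x\|=\sup_i|x_i|+\varepsilon\sum_{n=1}^\infty\frac1{n!}\Big|\sum_{i=1}^\infty x_it_n^{\,i}\Big|,\tag{1.1}$$
where $0<\varepsilon\le1/60$ and $(t_n)$ enumerates the rationals in $(2/3,3/4)$, has only the unavoidable proximinal and coproximinal subspaces. We also obtain a general renorming theorem for best approximation and a partial converse.

All spaces below are real Banach spaces, and *subspace* means closed linear subspace. Let $G$ be a subspace of $X$, and let $\pi:X\to X/G$ be the quotient map. For $x\in X$ put
$$P_G(x)=\{g_0\in G:\|x-g_0\|\le\|x-g\|\text{ for all }g\in G\},$$
$$R_G(x)=\{g_0\in G:\|g_0-g\|\le\|x-g\|\text{ for all }g\in G\}.$$
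We call $G$ *proximinal* if $P_G(x)$ is never empty, and *coproximinal* if $R_G(x)$ is never empty. We write $x\perp y$ if $\|x\|\le\|x+\lambda y\|$ for all real $\lambda$. The points having $0$ as a best approximation, or as a best coapproximation, form the sets
$$P_G^{-1}(0)=\{z:z\perp g\text{ for all }g\in G\},\qquad R_G^{-1}(0)=\{y:g\perp y\text{ for all }g\in G\}.$$

A space has *only trivial proximinal subspaces* if each of its proximinal subspaces has finite dimension or codimension at most one. A norm is *polyhedral* if the unit ball of each finite-dimensional subspace is a polytope. A *boundary* for a norm $|\cdot|$ is a subset $B$ of the dual unit ball such that each $x$ satisfies $|b(x)|=|x|$ for some $b\in B$.

**Remarks 1.1.**

(i) $G$ is proximinal exactly when $X=G+P_G^{-1}(0)$, and coproximinal exactly when $X=G+R_G^{-1}(0)$ (see [10, Lemma 2.5]). The first condition says that $\pi$ maps the closed unit ball of $X$ onto that of $X/G$.

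(ii) A hyperplane $\ker\varphi$ is proximinal if and only if $\varphi$ attains its norm. Every line is the range of a projection of norm one, and so is coproximinal.

(iii) A polyhedral norm on a separable space has a countable boundary [6]. If a separable space is isomorphic to a polyhedral space, then each of its equivalent norms can be approximated, uniformly on bounded sets, by polyhedral norms [4].

(iv) We shall work with norms $\|\cdot\|_0$ for which there is a sequence $(f_i)$ in $X^*$ satisfying
$$\|x\|_0=\sup_i|f_i(x)|\quad\text{and}\quad\limsup_i|f_i(x)|<\|x\|_0\qquad(x\ne0).\tag{1.2}$$
The usual norm of $c_0$, with the coordinate functionals $e_i^*$, is an example. More generally, suppose that $|\cdot|$ has a countable boundary $(b_i)$ and that $\delta>0$. Following a standard device (cf. [5]), put $f_i=(1+\delta/i)b_i$ and $\|x\|_0=\sup_i|f_i(x)|$. For $x\neq0$,
$$\limsup_i|f_i(x)|\le|x|<\|x\|_0\le(1+\delta)|x|,$$
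so (1.2) holds.

## 2. MAIN RESULTS

We first construct the norm and treat best approximation. We then prove the converse result, and finally turn to best coapproximation.

Let $(X,\|\cdot\|_0)$ and $(f_i)$ satisfy (1.2). Put $J=(2/3,3/4)$, and let $(t_n)$ enumerate the rationals in $J$ without repetition. To each $x\in X$ we attach the analytic function
$$\hat x(t)=\sum_{i=1}^\infty f_i(x)t^i\qquad(|t|<1).$$
On $J$ we have $|\hat x|\le3\|x\|_0$. If $x\ne0$, then $\hat x$ has only finitely many zeros in $J$. Fix $\varepsilon>0$, put $r_n=\varepsilon/n!$, and define
$$\|x\|=\|x\|_0+\sum_{n=1}^\infty r_n|\hat x(t_n)|.\tag{2.1}$$
Then
$$\|x\|_0\le\|x\|\le(1+6\varepsilon)\|x\|_0\qquad\text{and}\qquad\sum_{m>n}r_m\le\frac{r_n}{n}.\tag{2.2}$$
Unless another norm is named, all metric notions refer to (2.1).

For $z\ne0$, let $\sigma_z=\operatorname{sgn}\hat z$ on $J$, with $\operatorname{sgn}0=0$. We call $(\sigma_z(t_n))_n$ the *sign sequence* of $z$. With $F=\{\pm f_i:i\ge1\}$, put
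$$A(z)=\{f\in F:f(z)=\|z\|_0\},\qquad E(z)=\{n:\hat z(t_n)=0\},$$
$$W(z)=\{y\in X:\ f(y)=f'(y)\text{ for all }f,f'\in A(z),\ \ \hat y(t_n)=0\text{ for all }n\in E(z)\}.$$
The set $E(z)$ is finite, and by (1.2) the set $A(z)$ is finite and nonempty. We call the pair $(A(z),E(z))$ the *type* of $z$. There are only countably many types. The subspace $W(z)$ has finite codimension and depends only on the type.

Three lemmas prepare the main theorem.

**Lemma 2.1.** *Let $z\ne0$.*

*(i) For all sufficiently small $w$ we have $A(z+w)\subseteq A(z)$, and so $\|z+w\|_0=\max_{f\in A(z)}f(z+w)$.*

*(ii) If $y\in W(z)$, $z\perp y$ and $f\in A(z)$, then*
$$f(y)+\sum_nr_n\sigma_z(t_n)\hat y(t_n)=0.\tag{2.3}$$

*(iii) The linear span of $(f_i)$ is norm dense in $X^*$.*

*Proof.* (i) By (1.2) there is $c$ with $0\le c<\|z\|_0$ such that $f(z)\le c$ for all $f\in F\setminus A(z)$. The assertion holds whenever $\|w\|_0<(\|z\|_0-c)/2$.

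(ii) By (i), $\|z+\lambda y\|_0=\|z\|_0+\lambda f(y)$ for small $\lambda$. The function $\lambda\mapsto|\hat z(t_n)+\lambda\hat y(t_n)|$ has derivative $\sigma_z(t_n)\hat y(t_n)$ at $0$. This includes the case $n\in E(z)$, where the function vanishes identically. These functions are all $3\|y\|_0$-Lipschitz, so the series in (2.1) may be differentiated term by term at $0$. Hence $\lambda\mapsto\|z+\lambda y\|$ is differentiable at its minimum point $0$, and its derivative is the left side of (2.3).

(iii) Suppose that $\varphi\in X^*$ attains its $\|\cdot\|_0$-norm at a unit vector $u$. If $y$ is annihilated by $A(u)$, then $\|u+\lambda y\|_0=1$ for small $\lambda$, and so $\varphi(y)=0$. Thus $\varphi\in\operatorname{span}A(u)$. Norm-attaining functionals are dense in $X^*$ by the Bishop–Phelps theorem [1]. □

The second lemma shows that the signs change continuously along a path in a quotient, even if the representatives of least norm do not.

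**Lemma 2.2.** *Let $G$ be a subspace of $X$, possibly $\{0\}$. Let $z_s$, $0\le s\le1$, be unit vectors in $P_G^{-1}(0)$ such that $s\mapsto\pi(z_s)$ is continuous and $z_1=-z_0$. Then the vectors $z_s$ have uncountably many different sign sequences.*

*Proof.* We claim that $s\mapsto\sigma_{z_s}$ is continuous from $[0,1]$ into $L_1(J)$. Let $s_k\to s$, and write $u_k=z_{s_k}$ and $z=z_s$. It suffices to find a subsequence along which $\sigma_{u_k}\to\sigma_z$.

Since $|f_i(u_k)|\le1$, we may assume that $f_i(u_k)\to c_i$ for every $i$. Then $\hat u_k\to h$ pointwise on $J$, where $h(t)=\sum_ic_it^i$.

As $\|\pi(z)\|=1$, some $\varphi\in X^*$ vanishes on $G$ and has $\varphi(z)=1$. Since $\pi(u_k)\to\pi(z)$, we get $\varphi(u_k)\to1$. If all the $c_i$ were zero, Lemma 2.1(iii) would make $(u_k)$ weakly null, a contradiction. Hence $h$ has only finitely many zeros in $J$.

Next, $2\ge\|u_k+z\|\ge\|\pi(u_k+z)\|\to2$. Each summand of (2.1) satisfies the triangle inequality, so for every $n$,
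$$0\le r_n\big(|\hat u_k(t_n)|+|\hat z(t_n)|-|\hat u_k(t_n)+\hat z(t_n)|\big)\le2-\|u_k+z\|.$$
In the limit we obtain $h(t_n)\hat z(t_n)\ge0$. Therefore $h\hat z\ge0$ on $J$. If $t\in J$ is not one of the finitely many zeros of $h\hat z$, then $\sigma_{u_k}(t)=\sigma_z(t)$ for large $k$. Dominated convergence proves the claim.

The set $\{\sigma_{z_s}:0\le s\le1\}$ is thus connected in $L_1(J)$. It contains the distinct points $\pm\sigma_{z_0}$, so it is uncountable. Finally, each $\sigma_z$ is locally constant outside a finite set and $(t_n)$ is dense. Hence the sign sequence of $z$ determines $\sigma_z$ as an element of $L_1(J)$. □

The third lemma shows that so many signs leave no room for a common orthogonal direction.

**Lemma 2.3.** *Let $T$ be an uncountable set of nonzero vectors of the same type, with pairwise different sign sequences. Let $W$ be the common value of $W(z)$ for $z\in T$. If $y\in W$ and $z\perp y$ for all $z\in T$, then $y=0$.*

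*Proof.* Suppose that $y\ne0$, and let $D$ be the finite set of zeros of $\hat y$ in $J$. For $z\in T$, list the zeros of $\hat z$ in $J$ as $a_1(z)<\dots<a_d(z)$. Divide $T$ into countably many classes and keep an uncountable one, so that:

(a) the number $d$, and the signs of $\hat z$ on the $d+1$ successive intervals into which the zeros divide $J$, do not depend on $z$;

(b) for each $j$, either $a_j$ is constant on $T$, or $a_j(z)\notin D$ for all $z\in T$.

By (a), the point $a(z)=(a_1(z),\dots,a_d(z))$ determines the sign sequence. Thus $a(T)$ is an uncountable subset of $\mathbb R^d$, and it has a point that is not isolated. Choose $z\in T$ and $u_k\in T\setminus\{z\}$ with $a(u_k)\to a(z)$.

Let $n_k$ be the first index at which the sign sequences of $u_k$ and $z$ differ. Since $E(u_k)=E(z)$, the two signs at $t_{n_k}$ are nonzero and opposite. By (a), $t_{n_k}$ lies strictly between $a_j(u_k)$ and $a_j(z)$ for some $j$. Passing to a subsequence, we may take $j$ to be fixed. Then $a_j$ is not constant, so (b) gives $a_j(z)\notin D$. Moreover, $t_{n_k}\to a_j(z)$ while $t_{n_k}\ne a_j(z)$, and so $n_k\to\infty$.

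Write (2.3) for $u_k$ and for $z$, with the same $f$, and subtract:
$$\sum_{n\ge n_k}r_n\big(\sigma_{u_k}(t_n)-\sigma_z(t_n)\big)\hat y(t_n)=0.$$
The first term has modulus $2r_{n_k}|\hat y(t_{n_k})|$. By (2.2), the remaining terms have total modulus at most $6\|y\|_0r_{n_k}/n_k$. Hence
$$|\hat y(t_{n_k})|\le3\|y\|_0/n_k\to0.$$
This gives $a_j(z)\in D$, a contradiction. □

We can now prove the main theorem on best approximation.

**Theorem 2.4.** *Let $X$ satisfy (1.2) and carry the norm (2.1). Let $G\subseteq Z$ be subspaces of $X$ with $\dim Z/G\ge2$. Then $G$ is proximinal in $Z$ if and only if $G$ is finite-dimensional. Thus $X$ and all its subspaces have only trivial proximinal subspaces.*

*Proof.* Finite-dimensional subspaces are always proximinal. Conversely, let $G$ be proximinal in $Z$. Since $\dim Z/G\ge2$, there is a continuous path $(\xi_s)_{0\le s\le1}$ in the unit sphere of $Z/G$ with $\xi_1=-\xi_0$. Choose unit vectors $z_s\in Z$ with $\pi(z_s)=\xi_s$ and $z_1=-z_0$. They lie in $P_G^{-1}(0)$.

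By Lemma 2.2 and the countability of the set of types, some uncountable set $T$ of these vectors satisfies the hypotheses of Lemma 2.3. Each $z\in T$ is orthogonal to all of $G$, so $G\cap W=\{0\}$. Since $W$ has finite codimension, $G$ is finite-dimensional. □

**Corollary 2.5.** *Let $X$ be separable and isomorphic to a polyhedral space. Every equivalent norm on $X$ can be approximated, uniformly on bounded sets,*

*(i) by norms for which every subspace of $X$ has only trivial proximinal subspaces;*

*(ii) by Gâteaux smooth norms for which $X$ has only trivial proximinal subspaces.*

*Proof.* Part (i) follows from Remarks 1.1(iii) and (iv), the estimate (2.2) and Theorem 2.4.

For (ii), let $B$ be the unit ball of a norm given by (i). Take an operator $S:\ell_2\to X$ of small norm and dense range, and put $C=S(B_{\ell_2})$. Since $C$ is weakly compact, $B+C$ is the closed unit ball of a nearby norm. Its dual norm $\|\varphi\|+\|S^*\varphi\|_2$ is strictly convex, because $S^*$ is injective. So the new norm is smooth.

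Suppose that $G$ is proximinal for the new norm, so that $\pi(B+C)$ is closed. Let $\xi\in X/G$ have norm one in the old quotient norm. Choose $\varphi\in G^\perp$, of old norm one, with $\varphi(\xi)=1$. It attains its maximum on $C$ at a unique point $c$. The point $\xi+\pi(c)$ lies in the closure of $\pi(B+C)$, so
$$\xi+\pi(c)=\pi(b)+\pi(c')\quad\text{for some }b\in B,\ c'\in C.$$
Applying $\varphi$ gives $\varphi(c')\ge\varphi(c)$. Hence $c'=c$ and $\xi=\pi(b)$. Thus $G$ is proximinal for the old norm, and so it has finite dimension or codimension at most one. □

The following example shows that Theorem 2.4 is not a hidden property of Read's norm.

**Example 2.6.** The norm on $c_0$ in [11] is
$$\|x\|_R=\|x\|_\infty+\sum_k2^{-a_k^2}|\langle x,u_k\rangle-x_{a_k}|.$$
Here $(u_k)$ lists every finitely supported rational sequence infinitely often. The positive integers $a_k$ increase strictly, with $a_k>\max\operatorname{supp}u_k$ and $a_k\ge\|u_k\|_1$ whenever $u_k\ne0$.

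Suppose that $u_k=0$, and replace $x_{a_k}$ by $0$. The supremum norm does not increase, the terms before the $k$th do not change, and the $k$th term falls by $2^{-a_k^2}|x_{a_k}|$. The later terms rise by at most
$$|x_{a_k}|\sum_{l>k}a_l2^{-a_l^2}\le2^{-a_k^2}|x_{a_k}|.$$
Hence the projection $Q$ that deletes all these coordinates has norm one. For $g\in\ker Q$ we have $\|Qx\|_R\le\|x-g\|_R$, so $x-Qx$ is a best approximation to $x$ from $\ker Q$. This proximinal subspace has infinite dimension and infinite codimension.

**Remarks 2.7.** (i) The idea of adding a rapidly weighted sum of moduli of functionals, and testing best approximations by directional derivatives, is Read's [11]. The identity theorem for analytic functions is used in [8, Lemma 2.5] for another purpose, to construct an operator range. Here it makes each $E(z)$ finite and confines the changes of sign to finitely many moving points.

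(ii) The passage from $B$ to $B+C$ in Corollary 2.5 comes from [3], and is applied to Read norms in [8].

Some restriction on the space is necessary, as the following lower semicontinuity argument shows. Recall that a basic sequence $(u_n)$ is *boundedly complete* if $\sum\alpha_nu_n$ converges whenever its partial sums are bounded.

**Theorem 2.8.** *Let $Y$ be a separable Banach space containing a boundedly complete basic sequence. For every equivalent norm, $Y$ has a proximinal subspace of infinite dimension and infinite codimension.*

*Proof.* Write the given norm as $|x|=\sup_i|h_i(x)|$, with $h_i\in Y^*$. Choose a normalized block sequence $(y_n)$ of the basic sequence such that $h_i(y_n)=0$ for $i\le n$. This block sequence is again boundedly complete. After omitting every second term, its closed span $G$ has infinite codimension.

Let $x\in Y$, and take $g_k=\sum_n\alpha_{k,n}y_n\in G$ with $|x-g_k|\to\operatorname{dist}(x,G)$. The sequence $(g_k)$ is bounded, so we may assume that $\alpha_{k,n}\to\alpha_n$ for each $n$. The partial sums of $\sum\alpha_ny_n$ are bounded, and hence this series converges to some $g\in G$. Each $h_i$ vanishes on all but finitely many $y_n$, so $h_i(g_k)\to h_i(g)$. Therefore $|x-g|\le\lim_k|x-g_k|$, and $g$ is a best approximation to $x$. □

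**Corollary 2.9.** *For a compact metric space $K$, the following are equivalent:*

*(i) $C(K)$ has an equivalent norm with only trivial proximinal subspaces.*

*(ii) $K$ is countable.*

*Proof.* (i)⇒(ii). An uncountable $K$ contains a Cantor set, and so maps continuously onto $[0,1]$. Then $C(K)$ contains $C[0,1]$, and hence $\ell_1$. Theorem 2.8 contradicts (i).

(ii)⇒(i). The point evaluations form a countable boundary. Apply Remark 1.1(iv) and Theorem 2.4. □

We now turn to best coapproximation for the norm (2.1). Put $v_n(x)=\hat x(t_n)$. Let $\mathcal D$ be the countable set consisting of the functionals $v_n$ and the differences $f-f'$ with $f,f'\in F$.

Given a subspace $G\ne\{0\}$, call a nonzero $g\in G$ *generic* if each member of $\mathcal D$ that vanishes at $g$ vanishes on $G$. By Baire's theorem, the generic points are dense in $G$. If $g$ is generic, then $G\subseteq W(g)$.

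**Lemma 2.10.** *Let $G$ be coproximinal in a subspace $Z$ of $X$. Let $g_0\in G$ be generic, and let $g_1\in G$ be linearly independent of $g_0$. Then $G=Z\cap W(z)$ for some generic $z\in\operatorname{span}\{g_0,g_1\}$. In particular, every coproximinal subspace of $Z$ of dimension at least two has finite codimension in $Z$.*

*Proof.* For $0\le s\le1$, let $z_s$ be the normalization of $(1-2s)g_0+s(1-s)g_1$. A member of $\mathcal D$ that does not vanish on $G$ is nonzero at $g_0$, so it vanishes at $z_s$ for at most two values of $s$. Thus all but countably many $z_s$ are generic.

Lemma 2.2, applied to the zero subspace, now gives an uncountable set $T$ of generic vectors $z_s$ satisfying the hypotheses of Lemma 2.3. Their common subspace $W$ contains $G$.

Let $x\in Z\cap W$, and write $x=g+y$ with $g\in G$ and $y\in R_G^{-1}(0)$. Then $y\in W$ and $z\perp y$ for all $z\in T$. Lemma 2.3 gives $y=0$, so $x\in G$. □

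In $c_0$ the finite codimensions can be excluded as well, and we obtain a complete description.

**Theorem 2.11.** *Let $c_0$ carry the norm (1.1), with $0<\varepsilon\le1/60$, and let $G$ be a proper subspace.*

*(i) $G$ is proximinal if and only if it is finite-dimensional or is the kernel of a norm-attaining functional.*

*(ii) $G$ is coproximinal if and only if $\dim G\le1$.*

*Proof.* Theorem 2.4 and Remark 1.1(ii) give (i) and the sufficiency in (ii). Suppose that $G$ is coproximinal and $\dim G\ge2$. Put $\eta=6\varepsilon\le1/10$.

*Step 1: the form of $G$.* By Lemma 2.10, the annihilator $G^\perp\subset\ell_1$ is finite-dimensional. So its finitely supported members are all supported in some set $\{1,\dots,L\}$.

Choose independent $g',g_1\in G$ whose first $L$ coordinates vanish, and take a generic $g_0$ close to $g'$. If $g_0$ is close enough, then $g_0$ and $g_1$ are independent, and no nonzero vector of their span attains its supremum norm in the first $L$ coordinates.

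Lemma 2.10 gives a generic $z$ in this span with $G=W(z)$. If $A(z)$ had two members, their difference would be a nonzero, finitely supported member of $G^\perp$ supported beyond $L$. So $A(z)$ is a singleton, and
$$G=\bigcap_{n\in E(z)}\ker v_n.$$
Let $s_1,\dots,s_m$ be the distinct numbers $t_n$ with $n\in E(z)$. Since $G$ is proper, $m\ge1$. The space $G^\perp$ is spanned by the sequences $(s_l^{\,i})_{i\ge1}$. By the Vandermonde determinant, it contains no nonzero finitely supported sequence. Consequently, every generic $g\in G$ attains its supremum norm at exactly one coordinate, which we call $i(g)$.

*Step 2: the exceptional coordinates.* Let $N$ be the set of coordinates that are not of the form $i(g)$ with $g$ generic. If $N$ had $m+1$ elements, some nonzero $g'\in G$ would be supported on them. A generic $g$ close to $g'$ would then have $i(g)\in N$, which is impossible. Hence $|N|\le m$.

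Let $y\in R_G^{-1}(0)$ and $i=i(g)$. For small $\lambda$, Lemma 2.1(i) and (2.2) give
$$\|g\|\le\|g+\lambda y\|\le\|g\|+\lambda(\operatorname{sgn}g_i)y_i+\eta|\lambda|\,\|y\|_\infty.$$
It follows that
$$|y_i|\le\eta\|y\|_\infty\qquad(i\notin N).\tag{2.4}$$

*Step 3: every probability vector in $G^\perp$ gives $N$ mass greater than $1/3$.* Let $p\in G^\perp$ have nonnegative coordinates with sum one, and put $\alpha=\sum_{i\in N}p_i$. Let $x$ be the indicator of a finite set disjoint from $N$. Write $x=g+y$ with $g\in G$ and $y\in R_G^{-1}(0)$.

Since $g\perp y$, we have $\|g\|_\infty\le\|x\|\le1+\eta$. Thus $|y_i|\le1+\eta$ on $N$, and $\|y\|_\infty\le2+\eta$. By (2.4),
$$p(x)=p(y)\le(1+\eta)\alpha+\eta(2+\eta).$$
As the finite set increases to the complement of $N$, the left side tends to $1-\alpha$. Therefore
$$\alpha\ge\frac1{2+\eta}-\eta>\frac13.\tag{2.5}$$

*Step 4: the contradiction.* Define probability vectors $p^{(1)},\dots,p^{(m)}$ by
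$$\sum_{i\ge1}p^{(j)}_iw^i=\prod_{l=1}^j\frac{(1-s_l)w}{1-s_lw}.$$
By partial fractions, the product is a linear combination of the functions $w/(1-s_lw)$ with $l\le j$. Hence $p^{(j)}\in G^\perp$.

Consider a sequence of trials that stops after $m$ successes, in which each trial succeeds with probability $1-s_l$ while we wait for the $l$th success. Then $p_i^{(j)}$ is the probability that the $j$th success occurs at trial $i$. For fixed $i$ these events are disjoint, and their union is the event that trial $i$ takes place and succeeds. So
$$\sum_{j=1}^mp_i^{(j)}\le\max_l(1-s_l)<\frac13\qquad(i\ge1).$$
Summing over $N$ gives $\sum_j\sum_{i\in N}p_i^{(j)}\le|N|/3\le m/3$. By (2.5), the same sum exceeds $m/3$. This contradiction proves (ii). □

**Remarks 2.12.**

(i) A subspace that is the range of a nonexpansive retraction is coproximinal. So no proper subspace of dimension at least two in the space (1.1) is such a range, whether the retraction is linear or not. For finite-dimensional norms without nontrivial projections of norm one, see Bosznay and Garay [2].

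(ii) If $H\subseteq G$, with $H$ proximinal in $X$ and $G/H$ proximinal in $X/H$, then $G$ is proximinal in $X$ (see the end of Section 2 of [10]). Hence the quotients of the spaces in Theorem 2.4 by finite-dimensional subspaces also have only trivial proximinal subspaces. The corresponding lifting statement for coapproximation, [10, Lemma 2.16], does not hold as stated. In the space (1.1), take a line $H$ inside a plane $G$. Then $H$ is proximinal and $G/H$ is coproximinal, but $G$ is not coproximinal.

(iii) The proofs use real signs and do not cover complex scalars. We also leave open whether every separable space without a boundedly complete basic sequence can be renormed to have only trivial proximinal subspaces.
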